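# Bayesian sieve priors for piece-wise smooth regression: exact rates, oracle localization and, for known smoothness, the sharp jump threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two spline sieve priors for piece-wise Hölder regression with a uniform design and Gaussian noise of known level. For each, the posterior contracts at the minimax rate with no log-factor, the number of change-points is posterior consistent, and the posterior of each location merges with that of an oracle who knows all other parameters. The first prior adapts to every smoothness, provided jump sizes and spacings are bounded below. The second uses the Hölder exponent $\beta$ and the Hölder constant. It allows polynomially many change-points, at least $n^{-1/(2\beta+1)}\log n$ apart, with jumps exceeding the minimax threshold by any fixed factor greater than one.

*MSC:* 62G08; 62G10; 62G20

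*Keywords:* Change-point; Piece-wise smooth; Sieve; Posterior contraction rate; Oracle posterior

## 1. Introduction

Consider the regression model

$$y_i=s_0(t_i)+\sigma\xi_i,\qquad t_i=\frac{i}{n+1},\quad i=1,\dots,n,\tag{1}$$

with independent standard Gaussian $\xi_i$ and known $\sigma$. The case of a piece-wise constant $s_0$ is well understood. See Verzelen et al. (2023) and Jang and Walther (2024) for optimal detection, and Lian (2010) and Grønneberg et al. (2026) for posterior asymptotics. We consider the piece-wise smooth case

$$s_0(t)=\sum_{j=0}^{p_0}s_j^0(t)\mathbf 1(\tau_j^0<t\le\tau_{j+1}^0),\tag{2}$$

where the number $p_0$, the locations $\tau_j^0$ and the $\beta$-smooth pieces $s_j^0$ are unknown.

Yi and Wang (2017) constructed a sieve prior for (2) with segments longer than a known constant. Their main result is that the posterior of the function and of the locations contracts at the nonparametric rate up to a log-factor, and that $p_0$ is recovered consistently. We compare with this result as announced in their abstract and introduction, since the detailed assumptions of their Section 3 were not available to us.

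More is known for frequentist procedures. A fixed jump can be located at rate $1/n$ (Korostelev, 1987; Müller and Song, 1997). Wu and Zhou (2019) locate a growing number of shrinking jumps, under general noise, within a log-factor of the parametric rate. For volatilities of smoothness $\beta\le1$, Bibinger et al. (2017) show that the smallest detectable jump has order $(\log n/n)^{\beta/(2\beta+1)}$.

The test approach to posterior contraction (Ghosal and van der Vaart, 2007) does not reach such jumps. It controls the total squared error at order $n^{1/(2\beta+1)}$, whereas overlooking a barely detectable jump costs only order $\log n$.

This paper makes two contributions.

1. For jump sizes and spacings bounded below, one prior attains the rate $n^{-\beta/(2\beta+1)}$ for every $\beta>0$, counts the jumps consistently, and recovers the oracle posterior of each location. In particular, the locations contract at rate $1/n$ (Theorem 3.1).
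2. For known smoothness, a second prior keeps these properties down to the minimax jump threshold, *including its constant*. The spacings may be as small as $n^{-1/(2\beta+1)}\log n$, and a jump of size $\kappa$ is located at rate $\sigma^2/(n\kappa^2)$ (Theorem 3.2). For $L$-Lipschitz pieces and boundedly many jumps, the threshold is $(16L\sigma^2\log n/n)^{1/3}$.

Several ingredients come from earlier work. The smooth part of our priors is a Bayesian P-spline (Lang and Brezger, 2004). Contraction without log-factors was obtained in other models by Gao and Zhou (2016) and Gao et al. (2020), and our proof of that part is standard. Sharp constants are classically given by optimal recovery problems (Donoho, 1994; Dümbgen and Spokoiny, 2001). Their dependence on the number of signals has the form found by Butucea et al. (2018) and Jang and Walther (2024). Our lower bound follows these lines and serves only to certify the constant.

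The main work is to show that a posterior attains this constant. We bound posterior mass by moving it to better-fitting parameters, as in Hoffmann et al. (2015), and we do so locally, in the manner of the contour argument of Peierls (1936). The last step for the locations follows the likelihood ratio method of Ibragimov and Has'minskii (1981).

Section 2 states the assumptions and defines the threshold. Section 3 gives the priors and the main results, and Section 4 discusses their limits. Section 5 contains the proofs.

## 2. Distance from a jump to the smooth model

Dividing by $\sigma$, we assume $\sigma=1$. For $\beta>0$ put $m=\lceil\beta\rceil-1$, $\gamma=1/(2\beta+1)$ and

$$[g]_{\beta,I}=\sup_{x\ne x'\in I}\frac{|g^{(m)}(x)-g^{(m)}(x')|}{|x-x'|^{\beta-m}}.$$

For $L>0$ and $F\ge1$, let $\mathcal S(\beta,L,F;\Delta,\kappa)$ consist of the functions

$$s(t)=g(t)+\sum_{j=1}^pQ_j(t)\mathbf 1(t>\tau_j),\qquad p\ge0,\tag{3}$$

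on $[0,1]$ that satisfy the following conditions, with $\tau_0=0$ and $\tau_{p+1}=1$.

- (A1) $\tau_{j+1}-\tau_j\ge\Delta$ for $0\le j\le p$.
- (A2) $[g]_{\beta,I}\le L$ on every interval $I$ of length at most $\Delta$.
- (A3) Each $Q_j$ is a polynomial of degree at most $m$ with $|Q_j(\tau_j)|\ge\kappa$ and $\|Q_j\|_\infty\le F$. Also $\|s\|_\infty\le F$.

This covers (2) with pieces in a Hölder ball. Indeed, take for $Q_j$ the Taylor polynomial of $s_j^0-s_{j-1}^0$ at $\tau_j^0$. If the pieces have seminorm at most $L$, then (A2) holds with constant $2^{m+1-\beta}L$. We write $g_0,Q_j^0$ for the true components and $\kappa_j=Q_j^0(\tau_j^0)$ for the true jump sizes.

The squared distance from a unit jump to the smooth functions is

$$\Gamma_\beta=\inf\Big\{\int_{\mathbb R}\big(q(x)\mathbf 1(x>0)-u(x)\big)^2dx:\ \deg q\le m,\ q(0)=1,\ [u]_{\beta,\mathbb R}\le1\Big\}.$$

**Theorem 2.1.** *We have $0<\Gamma_\beta<\infty$, and $\Gamma_\beta=\beta^2/\{2(\beta+1)(2\beta+1)\}$ for $\beta\le1$. Moreover:*

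*(a) If $T_n\to\infty$, $h_n\to0$, $\deg q_n\le m$, $q_n(0)=1$ and $[u_n]_{\beta,[-T_n,T_n]}\le1$, then*
$$\liminf_n\ h_n\sum_{|ih_n|\le T_n}\big(q_n(ih_n)\mathbf 1(i>0)-u_n(ih_n)\big)^2\ge\Gamma_\beta.$$

*(b) The infimum is unchanged if $q\mathbf 1_{(0,\infty)}-u$ is required to have compact support.*

Put $\Delta_n=n^{-\gamma}\log n$. For $a\in[0,1]$, let $\mathcal S_n(a,\kappa)$ be the set of members of $\mathcal S(\beta,L,F;\Delta_n,\kappa)$ with $p\le Fn^{a\gamma}$. For $a=1$ this restriction on $p$ is automatic. The threshold is

$$\kappa_n^*(a)=(2L)^\gamma\left\{\frac{2\gamma(1+\sqrt a)^2}{\Gamma_\beta}\,\frac{\log n}{n}\right\}^{\beta\gamma}.\tag{4}$$

## 3. Main results

Write $\Lambda=\log n$, $\langle u,v\rangle_I=\sum_{t_i\in I}u(t_i)v(t_i)$, $\|v\|_I^2=\langle v,v\rangle_I$ and $\|v\|_n^2=\|v\|_{[0,1]}^2/n$.

Given $k,d\ge1$, call $((l-1)/k,l/k]$ the $l$th *cell*. Let $B_1,\dots,B_{k+d}$ be the B-splines of degree $d$ with knots $\mathbb Z/k$, where $B_i$ is supported on cells $i-d,\dots,i$. Put $\varepsilon=\sqrt{k/n}$. Both priors start from the following independent ingredients in (3).

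- The smooth part is $g=\sum_ib_iB_i$. The coefficients $b_1,\dots,b_{d+1}$ and the scaled forward differences $\theta_l=\varepsilon^{-1}(\nabla^{d+1}b)_l$, $1\le l<k$, are independent standard Gaussian.
- Each design point is independently a change-point with odds $\lambda$. Each change-point carries an independent polynomial $Q$ of degree at most $d-1$.

**The adaptive prior $\Pi_A$.** Let $k$ have weights proportional to $e^{-k}$, let $d$ be uniform on $\{1,\dots,\lceil\Lambda\rceil\}$, and let $\lambda=1/n$. The monomial coefficients of $Q$ are independent standard Gaussian. Condition the joint law on the event that all spacings are at least $1/\Lambda$ and

$$|Q_j(\tau_j)|\ge\Lambda^{-1},\qquad\|Q_j\|_\infty\le\Lambda,\qquad|g(t)-g(t')|\le\Lambda^{-2}\ \text{ for }|t-t'|\le e^{-\sqrt\Lambda}.$$

**The calibrated prior $\Pi_C$.** Given $(\beta,L)$, put

$$d=m+1,\quad M=\lceil\log\Lambda\rceil,\quad K=M\lceil\Lambda^\gamma\rceil,\quad k=K\lceil n^\gamma/K\rceil,\quad\lambda=\frac{e^{-\Lambda/M}}n,\quad\delta=\frac{M^5K}k.$$

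Let $|Q|_\tau$ be the Euclidean norm of the coefficient vector of $x\mapsto Q(\tau+x/k)/\varepsilon$. At a change-point $\tau$, this vector has density proportional to $(1+|Q|_\tau)^{-d-1}$.

Divide $[0,1]$ into *blocks* of $K$ cells, and call the union of two adjacent blocks a *window*. Condition the joint law on the event that all spacings are at least $\delta$ and

$$\inf\{\|g-u\|_W:\ [u]_{\beta,W}\le L\}\le\sqrt\Lambda/M\quad\text{for every window }W.\tag{5}$$

Let $\mathcal D_n$ denote the data and $E_0$ the expectation under $s_0$. The *oracle posterior* $\Pi_j^{\rm or}$ is the posterior of $\tau_j$ under the uniform prior on the design points, when all other parameters in (3) are known. On $\{p\neq p_0\}$ we set $\tau_j=\infty$. We consider three properties of a prior $\Pi$.

- **(i)** $E_0\Pi(\|s-s_0\|_n>Cn^{-\beta/(2\beta+1)}\mid\mathcal D_n)\to0$ for some constant $C$.
- **(ii)** $E_0\Pi(p\ne p_0\mid\mathcal D_n)\to0$.
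- **(iii)** $\max_{j\le p_0}E_0\|\Pi(\tau_j\in\cdot\mid\mathcal D_n)-\Pi_j^{\rm or}\|_{TV}\to0$, and for every $u_n\to\infty$,
$$\max_{j\le p_0}E_0\Pi\big(|\tau_j-\tau_j^0|>u_n/(n\kappa_j^2)\mid\mathcal D_n\big)\to0.$$

**Theorem 3.1.** *For all fixed $\beta,L,\Delta,\kappa>0$ and $F\ge1$, the prior $\Pi_A$ satisfies (i)–(iii) uniformly over $\mathcal S(\beta,L,F;\Delta,\kappa)$.*

**Theorem 3.2.** *Fix $\beta,L>0$. For all $F\ge1$, $a\in[0,1]$ and $\eta>0$, the prior $\Pi_C$ satisfies (i)–(iii) uniformly over $\mathcal S_n(a,(1+\eta)\kappa_n^*(a))$.*

The prior $\Pi_C$ does not depend on $F$, $a$ or $\eta$. The next result shows that its constant cannot be improved for any $a$.

**Proposition 3.3.** *Let $\eta\in(0,1)$. For every sequence of possibly randomized estimators $\hat p$,*
$$\liminf_n\ \sup_{s_0\in\mathcal S_n(a,(1-\eta)\kappa_n^*(a))}P_{s_0}(\hat p\ne p_0)\ \ge\ \begin{cases}1/2,&a=0,\\1,&0<a\le1.\end{cases}$$

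## 4. Discussion

No single prior can satisfy both Theorem 3.1 and Theorem 3.2. To see this, let $\beta'<\beta$ and $\kappa=2\kappa_n^*(0)$. The step $\kappa\mathbf 1(t>1/2)$ belongs to $\mathcal S_n(0,\kappa)$. Smoothing it over a width $w\asymp\kappa^{1/\beta'}$ gives a function without jumps in a fixed $\beta'$-Hölder ball. The squared distance between the two mean vectors is $O(\kappa^2(nw+1))\to0$. Hence no procedure counts correctly under both.

Our results concern Hölder classes and spline sieves, whereas Yi and Wang (2017) formulate their model for general sieves. Both priors depend on $n$ and $\sigma$. Their calibration is asymptotic, and we make no claim about computation or small samples. Property (iii) treats one location at a time. Derivatives may jump at a change-point, but the function itself must jump too.

## 5. Proofs

Constants $c,C>0$ and all $o(\cdot)$ terms are uniform over the class considered and over $j$, and $n$ is large. A parameter is *admissible* if it lies in the event on which the prior is conditioned. A statement holds *w.h.p.* if the expected posterior probability of its failure tends to zero.

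Rounding each $\tau_j^0$ down to a design point leaves the law of the data unchanged and alters $\kappa_j$ and the spacings by $O(1/n)$. We therefore assume that the $\tau_j^0$ are design points.

### 5.1. Preliminaries

We use the following standard facts; see de Boor (2001) for the third.

**(F1)** For polynomials of bounded degree, the maximum modulus over $N$ consecutive design points is at most $C$ times the root mean square over them. If $N$ exceeds the degree, the same holds for the supremum over an interval of length $O(N/n)$ containing these points.

**(F2)** If $\deg Q\le d$, summation by parts gives
$$\Big|\sum_{i\le N}Q(t_i)\xi_i\Big|\le(2d+1)\max_{i\le N}|Q(t_i)|\,\max_{i\le N}|\xi_1+\dots+\xi_i|.$$
The sums may start at any index and run in either direction.

**(F3)** For fixed $d$ and $k=o(n)$, the squared norm of $\varepsilon\sum_ic_iB_i$ on cell $l$ is of exact order $\sum_{i=l}^{l+d}c_i^2$. A polynomial of degree at most $d$ has an expansion $Q=\sum_ia_i(Q)B_i$ with $\nabla^{d+1}a(Q)=0$. The number $\theta_l$ is the jump at $x=l$ of the $d$th derivative of $g(x/k)/\varepsilon$.

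**(F4)** A 1-Lipschitz function of $\xi$ exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.

Let $d=m+1$ and $k\asymp n^\gamma$, so that $k^{-\beta}\asymp\varepsilon$. Let $T_i$ be the Taylor polynomial of degree $m$ of $g_0$ at a point of $[0,1]$ in the support of $B_i$. Put $b_i^*=a_i(T_i)$ and $g^*=\sum_i b_i^*B_i$. Neighbouring Taylor polynomials differ locally by $O(k^{-\beta})$, so (F3) gives

$$\|g^*-g_0\|_\infty\le C\varepsilon,\qquad\max_l|\theta_l^*|\le C,\qquad\max_{i\le d+1}|b_i^*|\le C.\tag{6}$$

Define $s^*=s_0+g^*-g_0$.

### 5.2. Proof of Theorem 2.1

A smooth, slowly rising step $u$ shows that $\Gamma_\beta<\infty$.

For (a), pass to a subsequence along which the sums converge to a finite limit. The function $u_n$ differs from its Taylor polynomial at 0 by at most $|x|^\beta$. The sum over $[-1,0]$ therefore bounds that polynomial, and the sum over $(0,1]$ then bounds $q_n$. By the Arzelà–Ascoli theorem, along a further subsequence $q_n\to q$ and $u_n\to u$ locally in $C^m$, with $(q,u)$ feasible. The Riemann sums converge on every bounded interval, which proves (a).

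The same argument with integrals shows that the infimum is attained. It is positive because $u$ is continuous and $q(0)=1$.

For (b), let $\phi=q\mathbf 1_{(0,\infty)}-u$ be a minimizer. Its seminorm on each half-line is at most 1. Taylor's formula and equivalence of norms on polynomials give, for $i\le m$ and $|x|>h>0$,
$$|\phi^{(i)}(x)|\le C\big(h^{-i-1/2}\|\phi\|_{L^2(x-h,x+h)}+h^{\beta-i}\big).$$
So these derivatives vanish at infinity.

Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $u_T=u+(1-\chi(\cdot/T))\phi$. Since $u_T^{(m)}\to u^{(m)}$ uniformly, the Hölder quotients of $u_T$ at distances at least 1 are at most $1+o(1)$. At smaller distances, either both points lie in $[-T,T]$, where $u_T=u$, or both lie on one half-line, where Leibniz's rule gives the bound $1+C/T$. A dilation by $1+o(1)$ restores feasibility. As $q\mathbf 1_{(0,\infty)}-u_T=\chi(\cdot/T)\phi$, this proves (b).

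If $\beta\le1$, then $\phi(x)-\phi(-x)\ge1-(2x)^\beta$ for $x>0$. Hence
$$\Gamma_\beta\ge\frac12\int_0^{1/2}\{1-(2x)^\beta\}^2dx=\frac{\beta^2}{2(\beta+1)(2\beta+1)}.$$
Equality holds for $u(x)=\frac12+\frac12\operatorname{sign}(x)\min\{|2x|^\beta,1\}$, which is feasible by concavity. ∎

### 5.3. Proof of (i) for both priors

Let $\mu$ be the unconditioned law restricted to admissible parameters. Let $\ell(s)$ be the log-likelihood ratio of $s$ to $s_0$. Put $k_0=\lceil n^\gamma\rceil$ for $\Pi_A$ and $k_0=k$ for $\Pi_C$.

Consider the parameters with $k=k_0$, $d=m+1$, $\max_i|b_i-b_i^*|\le\varepsilon$, the true locations, and monomial coefficients of $Q_j-Q_j^0$ bounded by $n^{-2}$. By (6) they are admissible and satisfy $\|s-s_0\|_\infty\le C\varepsilon$. Their mass is at least $e^{-Ck_0}n^{-C(p_0+1)}$, and $p_0\Lambda\le Ck_0$. Jensen's inequality on this set gives $\int e^\ell d\mu\ge e^{-C_1k_0}$ with probability tending to one.

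Since $n\lambda\le1$, we have $\mu(p\ge N)\le1/N!$. So for large $C_2$, the complement of $\{k\le C_2k_0,\ p\le C_2k_0/\Lambda\}$ has mass at most $e^{-2C_1k_0}$. Its posterior mass is negligible, because $E_0e^{\ell(s)}=1$.

The remaining differences $s-s_0$ lie in at most $e^{Ck_0}$ linear spaces of dimension at most $Ck_0$. For $\Pi_A$ this uses $p,d\le\Lambda+1$. By (F4), with probability tending to one, the projections of $\xi$ on all these spaces have norm at most $C\sqrt{k_0}$. Then $\ell(s)\le-2C_1k_0$ whenever $n\|s-s_0\|_n^2\ge C_3k_0$, for large $C_3$. This proves (i). ∎

### 5.4. A lemma on the locations

Fix $j$. Let $S(N)$ be the supremum of $|Q_j^0(t)|$ over $|t-\tau_j^0|\le N/(n+1)$. Let $N_j$ be the least integer $N\ge m+1$ with $NS(N)^2\ge1$. Since $S(N)\ge|\kappa_j|$ and $S(uN)\le Cu^mS(N)$ for $u\ge1$,

$$N_j\le C\kappa_j^{-2},\qquad1\le N_jS(N_j)^2\le C.\tag{7}$$

Write $s^-=g+\sum_{i<j}Q_i$ and $s^+=s^-+Q_j$ for the two pieces meeting at $\tau_j$.

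**Lemma 5.1.** *Let $\mathcal T$ be the set of design points within $r_n$ of $\tau_j^0$, where $nr_n/N_j\to\infty$. Suppose that w.h.p. $p=p_0$, $\tau_j\in\mathcal T$, and the parameters other than $\tau_j$ satisfy the following.*

*(a) The earlier change-points, sampled and true, lie to the left of $\mathcal T$, and the later ones lie to its right.*

*(b) $\deg Q_j<d_n$ and $|s^\pm-s_0^\pm|\le\zeta_n$ on $\mathcal T$, where $d_n\zeta_n\sqrt{N_j}\to0$.*

*(c) The conditional prior weight of $\tau_j=\tau$, relative to $\tau_j=\tau_j^0$, is bounded on $\mathcal T$ and tends to 1 uniformly for $|\tau-\tau_j^0|=O(N_j/n)$.*

*Then (iii) holds for this $j$.*

**Proof.** Condition on the other parameters and on $\tau_j\in\mathcal T$. Let $\tau$ lie $N$ steps to the right of $\tau_j^0$, and put $T=(\tau_j^0,\tau]$. The left side is symmetric. The log-likelihood ratio of $\tau$ to $\tau_j^0$ is
$$-\langle\xi,Q_j\rangle_T-\tfrac12\|s^--s_0\|_T^2+\tfrac12\|s^+-s_0\|_T^2.$$
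For the oracle it is $-\langle\xi,Q_j^0\rangle_T-\frac12\|Q_j^0\|_T^2$.

Let $\xi_N^*$ be the largest absolute partial sum of the first $N$ errors to the right of $\tau_j^0$. Kolmogorov's inequality on dyadic ranges gives
$$\xi_N^*\le\Xi\sqrt{N_j}\,(N/N_j)^{3/4}\quad\text{for all }N\ge N_j,\qquad\Xi=O_P(1).$$
By (F2), the two log-ratios differ by at most $Cd_n\zeta_n\xi_N^*+CN\zeta_n(S(N)+\zeta_n)$. So for fixed $u$, uniformly in $N\le uN_j$, they are $O_P(1)$ and differ by $o_P(1)$.

For $N\ge N_j$ we have $d_n\zeta_n=o(S(N))$. By (F1), (F2) and (7), both log-ratios are then at most
$$CS(N)\xi_N^*-cNS(N)^2\le-\{c-C\Xi(N/N_j)^{-1/4}\}NS(N)^2.$$
Here $NS(N)^2\ge N/N_j$. Thus, with probability tending to one as $u\to\infty$, the points with $N>uN_j$ have total weight at most $CN_je^{-cu/2}$ under either posterior. The points with $N\le N_j$ have total weight at least $N_je^{-O_P(1)}$.

Letting $n\to\infty$ and then $u\to\infty$ gives convergence in total variation and concentration within $O_P(N_j)$ steps. The rate follows from (7). ∎

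### 5.5. Proof of Theorem 3.1

Put $H=e^{-\sqrt\Lambda}$. By Markov's inequality for polynomials, each piece $g+\sum_{i\le j}Q_i$ of an admissible $s$ varies by at most $\Lambda^{-2}+C\Lambda^4H\le2\Lambda^{-2}$ over distance $H$. The true pieces satisfy the same bound. By (i), w.h.p. every interval of length $H/10$ in $[0,1]$ contains a design point at which $|s-s_0|\le\Lambda^{-2}$.

Suppose one of $s,s_0$ has a change-point and the other has none within $H/4$. Comparing the two functions at such design points on both sides bounds the jump by $C\Lambda^{-2}$. This is impossible, since all jumps are at least $1/\Lambda$. As all spacings are at least $1/\Lambda$, it follows that $p=p_0$ and $|\tau_j-\tau_j^0|\le H/4$ for every $j$.

Next compare the functions at design points on either side of $\tau_j^0$, at distances between $H/4$ and $H/2$. This gives $|s^\pm-s_0^\pm|\le C\Lambda^{-2}$ within $H/4$ of $\tau_j^0$. In that range $|Q_j|\ge\kappa/2$, so the conditional prior of $\tau_j$ is uniform there. Lemma 5.1 applies with $r_n=H/4$, $N_j\le C$, $d_n=\lceil\Lambda\rceil$ and $\zeta_n=C\Lambda^{-2}$. ∎

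### 5.6. Local replacement under $\Pi_C$

Put
$$\omega=\sqrt\Lambda/M^2,\qquad r=\sqrt{2\log k},\qquad\varpi=e^{-\Lambda/M}/k,\qquad A_j=1+|Q_j^0|_{\tau_j^0}\le C\sqrt n.$$
Note that $KM^b=o(\Lambda)$ for every fixed $b$, that $k\Delta_n\asymp\Lambda$, and that $\delta=o(\Delta_n)$. For a union $J$ of cells, $|J|$ denotes the number of cells.

**The noise.** Split the cells at the true change-points and call the resulting intervals *atoms*. Consider functions $v$ that, on each atom, are piece-wise polynomial of degree at most $d$ with at most one break. These include $s-s^*$ for every admissible $s$. Let $R_J$ be the supremum of $\langle y-s^*,v\rangle_J$ over such $v$ with $\|v\|_J\le1$. Then $R_J^2$ is additive over cells, and $R_J$ is 1-Lipschitz in $\xi$.

Lévy's inequality on dyadic ranges gives $E\max_{i\le n}(\xi_1+\dots+\xi_i)^2/i\le CM$. Apply (F1) and (F2) from both ends of each atom, and use (6) for the bias. This yields $E_0R_J^2\le CM|J|$. By (F4), there are variables $Z_J\ge0$ with

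$$R_J\le C\sqrt{M|J|}+Z_J,\qquad P(Z_J>z)\le e^{-M|J|-z^2/2}\quad(z\ge0).\tag{8}$$

Integration by parts gives

$$E_0\,e^{Z_J^2/2}\mathbf 1(Z_J\le z)\le1+z^2/2.\tag{9}$$

Put $z_0=\sqrt{2\log(Fn^{a\gamma})}=(\sqrt a+o(1))r$. We work on the event that $Z_J\le r$ for all intervals $J$ of cells, and $Z_J\le z_0$ for those containing a true change-point. By (8), its complement has probability at most $\sum_{N\ge1}(1+N)e^{-MN}\to0$.

**Local coordinates.** Let $l_j$ be the cell containing $\tau_j$, and define $\varepsilon c_i=b_i+\sum_{j:\,l_j+d<i}a_i(Q_j)$. For given jumps, $c$ is a translate of $b/\varepsilon$, and

$$s=\varepsilon\sum_ic_iB_i+\sum_j\mathbf 1(t>\tau_j)\sum_{i=l_j}^{l_j+d}a_i(Q_j)B_i.\tag{10}$$

By (F3), $\theta_l$ depends only on $c_l,\dots,c_{l+d+1}$ and on the jumps with $l-d\le l_j\le l$.

Our reference measure is Lebesgue measure for the $c_i$, together with weight $\lambda$ and the prior law of $Q$ for each change-point. On admissible parameters, the prior density is then proportional to $e^{-U}$, where
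$$U=\tfrac12\sum_l\theta_l^2+\tfrac12\sum_{i\le d+1}b_i^2.$$

Partition $[0,1]$ either into blocks or into *small blocks* of $M$ cells. Let $I$ be a union of parts, and let $J$ be $I$ together with the adjacent parts. The *inner variables* are the jumps in $I$ and the $c_i$ for which the support of $B_i$ contains a cell of $I$. All other variables are *outer*. By (10), the inner variables affect $s$ only within $d$ cells of $I$.

Let $U_I$ collect the terms of $U$ that involve inner variables. Given the outer variables, the posterior density on admissible parameters is proportional to $e^{\ell_J-U_I}$, where
$$\ell_J(s)=\langle y-s^*,s-s^*\rangle_J-\tfrac12X^2,\qquad X=\|s-s^*\|_J.$$
Put also $V=\|s-s^*\|_{J\setminus I}$.

**Replacements.** A *replacement* $\tilde s$ of $s$ keeps the outer variables, and its inner coefficients satisfy $|\tilde c_i-c_i^*|\le1$. Its jumps in $I$ consist of exactly one pair $(\tau,Q)$ for each $\tau_j^0\in I$, where $\tau$ is in the cell of $\tau_j^0$ and
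$$|\tau-\tau_j^0|\le1/(kA_j^2),\qquad|Q-Q_j^0|_{\tau_j^0}\le\Lambda^{-d}.$$
There are at least $cn/(kA_j^2)$ choices of $\tau$, so these pairs have reference measure at least $\varpi(\Lambda A_j)^{-C}$. Since $K\le\Lambda$, on any window $W$ containing $\tau_j^0$,

$$\|Q\mathbf 1(t>\tau)-Q_j^0\mathbf 1(t>\tau_j^0)\|_W\le C(\Lambda^{-d}K^{m+1/2}+1)\le C.\tag{11}$$

Suppose that neither $s$ nor $s_0$ has a change-point in $J\setminus I$. A B-spline supported in a part of $J\setminus I$ is nonzero on some cell separated from both ends of that part by at least $d$ cells. On such a cell $s-s^*=\varepsilon\sum_i(c_i-c_i^*)B_i$. By (F3), the coefficients of these B-splines satisfy $\sum(c_i-c_i^*)^2\le CV^2$. They include every outer coefficient that enters $U_I$ or acts within $d$ cells of $I$. Therefore, for every union $T\subset J$ of cells,

$$\|\tilde s-s^*\|_T\le C(V+\sqrt{|T|}),\qquad U_I(\tilde s)\le C(V^2+|J|).\tag{12}$$

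On a window disjoint from $J$, the difference $\tilde g-g$ is a polynomial of degree at most $m$, so (5) is preserved. For the other windows we use the following criterion.

**(W)** *If all change-points of $s$ and $s_0$ in $W$ lie in $I$, and $\|\tilde s-s^*\|_W\le C\omega$, then $\tilde g$ satisfies (5) on $W$.*

Indeed, by (6) and (11), $\tilde g-g_0$ is then within $C(\omega+\sqrt K)=o(\sqrt\Lambda/M)$ of a polynomial of degree at most $m$ on $W$.

**Lemma 5.2.** *Suppose $I$ contains $p_I$ true change-points and $J\setminus I$ contains none. Let $\mathcal A$ be a set of admissible parameters without change-points in $J\setminus I$, all of whose replacements are admissible. Then*
$$\Pi_C(\mathcal A\mid\mathcal D_n)\le\varpi^{\iota-p_I}\prod_{\tau_j^0\in I}(\Lambda A_j)^C\ \sup_{\mathcal A}\exp\Big\{R_JX-\frac{X^2+U_I}2+C(V+\sqrt{|J|})(V+\sqrt{|J|}+R_J)\Big\}$$
*with $\iota=0$. If every member of $\mathcal A$ has a change-point in $I$, one may take $\iota=1$.*

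**Proof.** Condition on the outer variables. For fixed inner jumps, the integral of $e^{-U_I/2}$ over the inner coefficients is at most $C^{|J|}$. To see this, change variables from $c_i$ to $\theta_i$ on each component of $I$, or to $\theta_{i-d-1}$ on a component containing 1. The change is triangular with diagonal entries $\pm1$. If $I=[0,1]$, the initial coefficients contribute a further factor $C\varepsilon^{-d-1}\le C^k$.

All configurations of inner jumps together have mass at most $(1+\lambda)^n\le e$. The nonempty ones have mass at most $C\varpi|J|$. So the numerator of the conditional probability is at most
$$C^{|J|}\varpi^\iota\sup\exp\{R_JX-(X^2+U_I)/2\},$$
where the supremum is over the members of $\mathcal A$ with the given outer variables.

For each such member, (12) shows that on the replacements
$$\ell_J-U_I\ge-C(V+\sqrt{|J|})(V+\sqrt{|J|}+R_J).$$
The replacements have measure at least $\prod_{\tau_j^0\in I}\varpi(\Lambda A_j)^{-C}$, which bounds the denominator from below. Divide, and average over the outer variables. ∎

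### 5.7. Proof of Theorem 3.2

Property (i) was proved in Section 5.3.

Call a block *bad* for $s$ if it contains a change-point of $s$ or $s_0$, or if the norm of $s-s^*$ on it exceeds $\omega$. Mark the bad blocks and their neighbours. A *run* is a maximal interval of marked blocks. *Wide runs* are defined in the same way, after also declaring bad every block that meets the $\delta$-neighbourhood of a true change-point.

If $I$ is a run of either kind, the two nearest blocks on each side of $I$ are not bad. Hence $V\le2\omega$, and by (12) and (W) all replacements satisfy (5). Only the spacing condition remains to be checked before applying Lemma 5.2.

**Step 1: runs are short.** Let $I$ be a wide run of $N$ blocks. It contains the $\delta$-neighbourhood of each of its true change-points, so replacements respect the spacing. Counting bad blocks gives
$$N\le3\{X^2/\omega^2+1+N/M^5+3M^5p_I\},\qquad p_I\le1+CNK/\Lambda.$$
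Thus $N\le C(X^2/\omega^2+M^5)$. It follows that
$$M|J|=o(X^2+\Lambda),\qquad p_I\Lambda\le\Lambda+o(X^2+\Lambda),\qquad R_J^2\le C\Lambda+o(X^2).$$
The bound of Lemma 5.2 is therefore at most $\sup\exp\{C\Lambda-(X^2+U_I)/4\}$. There are at most $k^2$ intervals $I$. So for a large constant $C_0$, w.h.p.

$$X^2+U_I\le C_0\Lambda\quad\text{for every wide run}.\tag{13}$$

We restrict to this event. Every run lies in a wide run, so it also has $X^2\le C_0\Lambda$. Counting its bad blocks shows that it has at most $CM^4$ blocks, and hence length $o(\delta)$. A run therefore contains at most one sampled and at most one true change-point. At most $CM^8$ possible runs contain a given block. For each of them, $M|J|=o(\omega^2)$ and $R_J\le Z_J+\omega$.

**Step 2: no false change-points.** Suppose a run $I$ contains a sampled change-point but no true one. Replacements only delete that change-point, so they respect the spacing. Lemma 5.2 with $\iota=1$ bounds the posterior probability of this event by
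$$\varpi\exp\{Z_J^2/2+C\omega\sqrt\Lambda\}.$$
By (9), the sum over $I$ has expectation at most
$$CM^8\Lambda\exp\{-\Lambda/M+C\Lambda/M^2\}\to0.$$
We may thus assume that every sampled change-point shares its run with a true one. Replacements on any run then respect the spacing, because $\delta=o(\Delta_n)$.

**Step 3: no missed change-points.** Let $\mathcal A$ be the event that $I$ is the run containing $\tau_j^0$ and that $s$ has no change-point in $I$. Suppose $\mathcal A$ is nonempty, and let $s\in\mathcal A$.

We first bound $X$ from below. Some window $W\subset I$ has $\tau_j^0$ at least half a block from both ends. By (5) and (A2), there is a function $v$ with $[v]_{\beta,W}\le2L$ such that
$$\|(s^*-s)-(Q_j^0\mathbf 1(t>\tau_j^0)-v)\|_W=o(\sqrt\Lambda).$$
Within $1/k$ of $\tau_j^0$, the function $v$ differs from a polynomial by $O(\varepsilon)$. Applying (F1) first on the left of $\tau_j^0$ and then on the right, and using $X^2\le C_0\Lambda$, gives $A_j\le C\sqrt\Lambda$.

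Put $\kappa=(1+\eta/2)\kappa_n^*(a)\le|\kappa_j|$ and $w=(\kappa/2L)^{1/\beta}$. Then $K/(kw)\to\infty$ and $nw\to\infty$. Apply Theorem 2.1(a) to $v(\tau_j^0+wx)/\kappa_j$ and $Q_j^0(\tau_j^0+wx)/\kappa_j$. By (4),
$$X^2\ge(1-o(1))n\kappa^2w\Gamma_\beta=(1-o(1))(1+\eta/2)^{2+1/\beta}(1+\sqrt a)^2r^2.$$
Consequently $X\ge X_0:=(1+\sqrt a+\eta/2)r$ on $\mathcal A$.

To obtain the sharp constant, we move $s$ only part of the way towards a replacement. Fix the data and the outer variables, and put $\rho=(Z_J+1)/X_0\in[1/X_0,1/2]$. For each replacement $\tilde s$ with inner coefficients $\tilde c_i=c_i^*$, define
$$s'=\rho s+(1-\rho)\tilde s.$$
This parameter has the change-points of $\tilde s$, and it satisfies (5) by convexity. So it is admissible.

The inner coefficients of $s'$ are $\rho c_i+(1-\rho)c_i^*$, and its inner jump is $(\tau,(1-\rho)Q)$. The map $(c,\tau,Q)\mapsto s'$ is injective, with Jacobian at least $2^{-d}\rho^{2|J|}=e^{-o(\Lambda)}$. Shrinking $Q$ does not decrease its prior density. The pairs $(\tau,Q)$ have measure at least $k^{-1}e^{-o(\Lambda)}$.

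By convexity and (12), $U_I(s')\le U_I(s)+o(\Lambda)$. Also $\|\tilde s-s^*\|_J\le C\omega$ and $R_J\le\rho X_0+\omega$. Hence
$$\ell_J(s')-\ell_J(s)\ge\frac{1-\rho^2}2X^2-(1-\rho)\rho X_0X-o(\Lambda)\ge\frac{(X_0-Z_J)^2}2-o(\Lambda).$$
The last inequality holds because the quadratic is increasing for $X\ge X_0$ and equals $(1-\rho)^2X_0^2/2$ at $X_0$.

Comparing the integral over $\mathcal A$ with the integral over its image gives
$$\Pi_C(\mathcal A\mid\mathcal D_n)\le k\,e^{-(X_0-Z_J)^2/2+o(\Lambda)}\le k\,e^{Z_J^2/2-z_0^2/2-(X_0-z_0)^2/2+o(\Lambda)}.$$
Here we used $Z_J\le z_0\le X_0/2$ and the fact that $z^2+(X_0-z)^2$ decreases on $[0,X_0/2]$.

Sum over $I$ and over $j\le p_0\le e^{z_0^2/2}$, and apply (9). The expectation is at most $k^{1-(1+\eta/2)^2+o(1)}\to0$. Together with Step 2, this proves (ii). It also shows that w.h.p. $\tau_j$ and $\tau_j^0$ share a run for every $j$, and we restrict to this event.

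**Step 4: accuracy near one change-point.** Fix $j$. We claim that w.h.p.

$$\|s-s^*\|_T+\max_{l/k\in T}|\theta_l|\le CX_*,\qquad T=[\tau_j^0-3/k,\ \tau_j^0+3/k],\tag{14}$$

for a deterministic $X_*\ge1$ with $X_*^{2m+1}=o(A_j)$.

If $A_j>\Lambda^{2d}$, then (13) gives this with $X_*=\sqrt\Lambda$. Suppose now that $A_j\le\Lambda^{2d}$. We prove (14) with $X_*=M^2$, which suffices because $A_j\ge|\kappa_j|/\varepsilon\ge c\Lambda^{\beta\gamma}$.

There are $o(\Lambda)$ cells within $\delta$ of $\tau_j^0$. By (8), with probability tending to one each of them has $Z=0$. By additivity, $R_J\le C\sqrt{M|J|}$ for all unions $J$ of these cells.

Apply Lemma 5.2 to the run $I$ containing $\tau_j^0$, with $\iota=p_I=1$. The bound is at most $\sup\exp\{\omega X-X^2/2+C\omega^2\}$. Summing over the possible runs shows that w.h.p.

$$\|s-s^*\|_J\le C\omega\quad\text{for this run}.\tag{15}$$

We now pass to small blocks. For $N\ge1$, let $I_N$ be the union of the small blocks at most $N$ steps from one containing $\tau_j$ or $\tau_j^0$. Put $X_N=\|s-s^*\|_{I_N}$. For a small constant $c_0$, choose the least $N$ with
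$$X_{N+1}^2-X_N^2\le c_0X_{N+1}^2+1.$$
If this inequality fails at $1,\dots,N$, then $X_{N+1}^2\ge(1-c_0)^{-N}$. As long as $(N+2)M\le K$, the set $I_{N+1}$ lies in the run, so $X_{N+1}^2\le C_0\Lambda$. Hence the chosen $N$ is at most $CM$, and $I_{N+1}$ lies in the run.

Take $I=I_N$ and $J=I_{N+1}$ in Lemma 5.2. Replacements respect the spacing, since $I_N$ contains both $\tau_j$ and $\tau_j^0$. They satisfy (5) by (12), (15) and (W). Moreover,
$$\iota=p_I=1,\qquad V^2\le c_0X^2+1,\qquad|J|\le CM^2,\qquad R_J^2\le CM^3.$$
For small $c_0$, the bound is at most $\sup\exp\{CM^3-(X^2+U_I)/4\}$. There are at most $CM\Lambda$ possible sets $I_N$. Thus $X^2+U_I\le M^4$ w.h.p., which proves (14).

**Step 5: the oracle posterior.** By (F3), (6) and (14), each of $s^\pm-(s^*)^\pm$ differs on $T$ from a polynomial of degree at most $d$ by $O(\varepsilon X_*)$.

Suppose $\tau_j\ge\tau_j^0$; the other case is symmetric. On $(\tau_j^0-1/k,\tau_j^0]$ we have $s-s^*=s^--(s^*)^-$. By (F1) and (14), $|s^--(s^*)^-|\le C\varepsilon X_*$ throughout $T$.

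If $\tau_j\ge\tau_j^0+1/k$, then $s-s^*=s^--(s^*)^--Q_j^0$ on $(\tau_j^0,\tau_j^0+1/k]$. This forces $A_j\le CX_*$, a contradiction. So $|\tau_j-\tau_j^0|\le1/k$. Applying (F1) on $(\tau_j^0+1/k,\tau_j^0+2/k]$ now bounds $|s^+-(s^*)^+|$ by $C\varepsilon X_*$ on $T$ as well.

We apply Lemma 5.1 with $r_n=1/k$, $d_n=d$ and $\zeta_n=C\varepsilon X_*$. Equivalence of norms gives
$$S(N)\ge c\varepsilon(A_j-1)\min(1,Nk/n)^m.$$
Together with (7), this yields
$$N_jk/n=N_j\varepsilon^2\le CA_j^{-2/(2m+1)}=o(X_*^{-2}).$$
Hence $nr_n/N_j\to\infty$ and $\zeta_n\sqrt{N_j}\to0$.

Finally, moving $\tau_j$ within $\mathcal T$, with $g$ and all polynomials fixed, preserves admissibility. The change of polynomial coordinates has determinant one, so the conditional prior weight is proportional to $(1+|Q_j|_\tau)^{-d-1}$. A shift by $x/k$ with $|x|\le1$ changes this weight by a bounded factor, which is $1+O(|x|)$. All conditions of Lemma 5.1 hold, and (iii) follows. ∎

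### 5.8. Proof of Proposition 3.3

The classes grow with $\eta$, so we may take $\eta$ small. By Theorem 2.1(b), choose a feasible, compactly supported $\phi=q\mathbf 1_{(0,\infty)}-u$ with $\int\phi^2$ close to $\Gamma_\beta$. With $\chi$ as in Section 5.2 and $T$ large, put
$$f_T=\tfrac12(1-\chi(\cdot/T))\,q\mathbf 1_{(0,\infty)},\qquad\psi_0=u/2-f_T,\qquad\psi_1=\psi_0+\phi.$$
Both $\psi_0$ and $\psi_1$ have compact support. Since $f_T^{(m)}=O(1)$ and $f_T^{(m+1)}=O(1/T)$, we have $[f_T]_{\beta,\mathbb R}\to0$. The smooth parts $\pm u/2-f_T$ of $\psi_0$ and $\psi_1$ thus have seminorm at most a constant $b$ that is arbitrarily close to $1/2$.

Let $\kappa=(1-\eta)\kappa_n^*(a)$ and $w=(b\kappa/L)^{1/\beta}=o(\Delta_n)$. Choose $N\asymp1/\Delta_n$ design points $x_i$, at least $3\Delta_n$ from each other and from the ends of $[0,1]$. For $\nu\in\{0,1\}^N$, put
$$s_\nu(t)=\kappa\sum_i\psi_{\nu_i}((t-x_i)/w).$$
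This function has $\sum_i\nu_i$ jumps, each of size $\kappa$. Its jump polynomials are $O(\kappa w^{-m})=o(1)$ on $[0,1]$. It therefore belongs to $\mathcal S_n(a,\kappa)$ whenever $\sum_i\nu_i\le Fn^{a\gamma}$.

By sufficiency, the experiment reduces to independent observations $G_i\sim\mathcal N(\mu\nu_i,1)$ with $\mu^2\sim n\kappa^2w\int\phi^2$. By (4), $\mu\sim c_1\sqrt{2\log N}$. Our choices can make $c_1$ smaller than $1+\sqrt a$ and arbitrarily close to it.

Let $a=0$. Compare $\nu=0$ with the uniform mixture of the $N$ unit vectors. For $1<h<\min(2,c_1^{-2})$, the von Bahr–Esseen inequality gives, under $\nu=0$,
$$E\Big|N^{-1}\sum_ie^{\mu G_i-\mu^2/2}-1\Big|^h\le CN^{1-h}e^{h(h-1)\mu^2/2}\to0.$$
The two laws merge in total variation, which gives the bound $1/2$.

Let $a>0$. Arrange that $1<c_1<1+\sqrt{a'}$ for some $a'\in(0,a)$. Draw the $\nu_i$ independently with odds $N^{a'-1}$. Then $s_\nu$ lies in the class with probability tending to one.

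The posterior log-odds of $\nu_i$ lie in $[-1,1]$ when $G_i$ is within $1/\mu$ of a point $(c_2+o(1))\sqrt{2\log N}$, where
$$c_2=\frac{c_1}2+\frac{1-a'}{2c_1}<1.$$
This happens independently for each $i$, with probability at least $N^{-c_2^2-o(1)}$. The number of such indices therefore tends to infinity in probability.

Given the data, $\sum_i\nu_i$ is thus a sum of independent Bernoulli variables with diverging variance. By the Berry–Esseen theorem, its largest atom tends to zero. Every estimator of the count consequently has Bayes success probability tending to zero. ∎
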